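# REGRESSION ON THE WHOLE PAST OF A FINITE-VALUED SEQUENCE: THE MINIMAX RISK UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

Let $\{Z_j\}$ be a strictly stationary sequence taking $d$ values, whose strong mixing coefficients are bounded by $a(k)$ at all lags $k\ge m$. The conditional distribution of $Z_{n+1}$, given $Z_1,\dots,Z_n$, is to be estimated. If $a(k)=e^{-(\gamma+o(1))k}$ and $m=\lceil\mu\log n\rceil$, with any sufficiently small fixed $\mu>0$, then the minimax Kullback–Leibler risk converges to $(\log d)^2/(\log d+2\gamma)$. For fixed $m$ above an absolute constant, the order of the minimax risk is determined for every nonincreasing $a$, under both Kullback–Leibler and quadratic loss. In that case, the risk tends to zero if and only if $\liminf a(k)^{1/k}=0$. The same results hold under $\rho$-mixing.

*AMS Subject Classifications:* Primary 62G08, 62M20; Secondary 60G10, 62C20, 94A17.

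nonparametric regression * forecasting * strong mixing * minimax risk * entropy

## 1. Introduction

Let $\{Z_j\}$ be a strictly stationary sequence of random variables (r.v.'s). The best forecast of the next observation is its regression on all of the preceding ones. The question studied here is how well this regression can be estimated when nothing is known about the sequence except a mixing rate.

Collomb and Härdle [5] estimated the regression on a fixed number $u$ of lags under $\phi$-mixing, and Roussas [12] obtained uniform rates under weaker conditions, including strong mixing. For the purpose of forecasting, one must also know what is lost by discarding the other lags. This loss turns out to be the point at which strong mixing differs essentially from $\phi$-mixing.

Suppose that the $Z$'s take $d$ values and that the strong mixing coefficients satisfy $\alpha(k)\le e^{-\gamma k}$ for $k\ge\mu\log n$, where $\mu>0$ is small. It is shown in Theorem 4.1 that the minimax Kullback–Leibler risk converges to
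$$\frac{(\log d)^2}{\log d+2\gamma},$$
which does not depend on $\mu$. For binary sequences and the rate $2^{-k}$, the limit is exactly one third of a bit. Theorem 4.2 gives the order of the risk for every rate, when the bound is imposed from a fixed, sufficiently large lag on. Uniformly consistent forecasting is then possible exactly when the rate is faster than geometric along a subsequence. The hypotheses of the main theorem in [12] imply precisely this property; see Remark 4.1.

The main work lies in the lower bound of Theorem 4.1. It uses an autoregression over a finite field, whose noise is obtained from an i.i.d. sequence by deleting part of the Fourier transform of its law. The object which remains is shown to be a probability measure.

Related results are those in [7, 9, 10, 11, 14, 15]. Consistent forecasting of every finite-valued ergodic sequence goes back to Ornstein [11], and Shields [15] showed that the ergodic class admits no universal redundancy rate. In [9, 10], the number of lags is selected from mixing data, and the risk bounds contain an approximation error. The closest works are [14] and [7], where the cost of a short memory is bounded by the mutual information between past and future, and where [7] obtains minimax rates for hidden Markov and renewal models. Two devices from these papers are used in Propositions 3.1 and 3.2. Parity checks also appear in the lower bounds of [14]. Neither paper treats classes defined by a strong mixing rate.

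## 2. Notation, definitions and assumptions

The sequence $\{Z_j\}$, $j\in\mathbb Z$, is strictly stationary and, except in Corollary 4.3, takes values in a set of $d\ge2$ symbols. Let $\mathscr F_i^j$ be the $\sigma$-field induced by $Z_i,\dots,Z_j$. Set
$$\alpha(k)=\sup\{|P(A\cap B)-P(A)P(B)|;\ A\in\mathscr F_{-\infty}^0,\ B\in\mathscr F_k^\infty\},$$
and let $\rho(k)$ be the maximal correlation of the same two $\sigma$-fields. Then $\alpha(k)\le\rho(k)$; see [3].

**Definition 2.1.** For a nonincreasing sequence $a(k)\in[0,1]$, the class $\mathscr P(a,m)$ consists of the stationary laws with $\alpha(k)\le a(k)$ for all $k\ge m$.

Let $\phi$ be a function of the symbols, normalized to have minimum $0$ and maximum $1$. Let $p_n$ be the conditional distribution of $Z_{n+1}$, given $Z_1,\dots,Z_n$, and let $r_n=E[\phi(Z_{n+1})\mid Z_1,\dots,Z_n]$. Define
$$K_n(a,m)=\inf_{\hat p}\sup_{\mathscr P(a,m)}E\,\mathrm{KL}(p_n\|\hat p),\qquad R_n(a,m)=\inf_{\hat r}\sup_{\mathscr P(a,m)}E(\hat r-r_n)^2,$$
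the estimates being functions of $Z_1,\dots,Z_n$. By Pinsker's inequality, $R_n\le K_n/2$. The results are expressed in terms of
$$\gamma=\limsup_{k\to\infty}\frac1k\log\frac1{a(k)},\qquad \delta_n=\min\Big\{1,\ \inf_{k\ge m}\Big[\frac k{\log n}+\frac k{\log(1/a(k))}\Big]\Big\}.\tag{2.1}$$

Logarithms are natural and $H$ denotes entropy. The quantities $h_u=H(Z_{u+1}\mid Z_1,\dots,Z_u)$ decrease to $h_\infty$. The letter $C$ stands for a generic constant.

**Remark 2.1.** All upper bounds are proved for the conditional distribution given the infinite past, which is the target with the larger risk. All lower bounds use sequences with $\rho(k)\le a(k)$, $k\ge m$. The theorems therefore hold for either target and for either kind of mixing.

**Remark 2.2.** Let $\mathscr G$ be a $\sigma$-field such that $E(f\mid\mathscr G)$ and $E(f'\mid\mathscr G)$ are independent, for all square integrable functions $f$ of the past and $f'$ of the future. Then $\mathrm{Cov}(f,f')=E\,\mathrm{Cov}(f,f'\mid\mathscr G)$. Hence any nonrandom bound on the conditional maximal correlation, given $\mathscr G$, also bounds the unconditional one.

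## 3. Some preliminary results

The first two propositions provide the upper bounds. The square root in the first of them is in the spirit of Bradley [2].

**Proposition 3.1.** *For integers $k\ge1$, $v\ge0$ and $u\ge k+v$,*
$$h_u-h_\infty\le\Big[\frac k{k+v}+4d^{(v+1)/2}\alpha(k)\Big]\log d.$$

**Proof.** Set $Z'=(Z_k,\dots,Z_{k+v})$ and $x_w=P(Z'=w\mid\mathscr F_{-\infty}^0)-P(Z'=w)$. For every choice of signs, the covariance inequality for bounded r.v.'s gives $E|\sum_w\pm x_w|\le4\alpha(k)$. Average over the signs. By the Khintchine and Cauchy–Schwarz inequalities,
$$\tau:=\tfrac12E\sum_w|x_w|\le4d^{(v+1)/2}\alpha(k).$$
Fano's inequality, applied to a maximal coupling, bounds the mutual information between $\mathscr F_{-\infty}^0$ and $Z'$ by $\log2+\tau(v+1)\log d$. Adjoining $Z_1,\dots,Z_{k-1}$ adds at most $(k-1)\log d$. By the chain rule, the resulting information equals
$$\sum_{j=0}^{k+v-1}(h_j-h_\infty)\ge(k+v)(h_u-h_\infty).\qquad\square$$

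Now take $u=\lfloor\log n/(2\log d)\rfloor$. For $t\ge u$, let $q_t(z\mid Z_1,\dots,Z_t)$ be proportional to one plus the number of times that the word $Z_{t-u+1}\cdots Z_t$ has been followed by $z$. As in [7], set
$$\hat p_n=\frac1{n-u+1}\sum_{t=u}^nq_t(\cdot\mid Z_{n-t+1},\dots,Z_n).$$
This estimate does not depend on $a$ or $m$.

**Proposition 3.2.** *For every stationary sequence and $n\ge2$, with $C$ depending only on $d$,*
$$E\,\mathrm{KL}(p_n\|\hat p_n)\le E[-\log\hat p_n(Z_{n+1})]-h_\infty\le h_u-h_\infty+Cn^{-1/2}\log n.$$

**Proof.** The first inequality follows from $h_n\ge h_\infty$. To any string of $T$ symbols, the add-one rule assigns at least $(T+1)^{1-d}$ times the probability assigned by any i.i.d. law. Apply this to the successors of each of the $d^u$ words, in order to obtain
$$\sum_{t=u}^nE[-\log q_t(Z_{t+1}\mid Z_1,\dots,Z_t)]\le(n-u+1)h_u+d^{u+1}\log(n+2).$$
Stationarity and the convexity of $-\log$ complete the proof. $\square$

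The examples will be constructed on large alphabets and then recoded. A periodic recoding would destroy mixing. We use instead the following result of Holroyd and Liggett [8, Theorem 1]: there is a stationary 1-dependent sequence of four colours in which neighbours always differ.

**Proposition 3.3.** *Let $D$ be a power of $2$, let $1\le B<D$, and let $\{Y_t\}$ be a stationary sequence of words of $B$ symbols. There is a stationary random subset of $\mathbb Z$, independent of $\{Y_t\}$ and with spacings in $[D,4D]$, having the following property.*

*Divide each spacing, from the left, into as many slots of length $B$ as possible. Write the $Y_t$'s in the successive slots, and a fixed symbol elsewhere. The resulting sequence $\{Z_j\}$ is stationary, and*
$$\rho_Z(k)\le\rho_Y(\ell+1)\quad\text{if } k\ge40D\text{ and }0\le\ell\le(1-B/D)(k-9D)/B.$$

**Proof.** Say that a stationary object has range $k$ if its parts on $(-\infty,0]$ and $[k,\infty)$ are independent. A set of range $32D$ is constructed by induction, starting from $\mathbb Z$ for $D=1$.

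Colour the successive points by an independent copy of the above colouring. The coloured set still has range $32D$. Go through the four colours in order, and retain a point unless a neighbour at distance less than $2D$ has already been retained. The retained points have spacings in $[2D,8D]$. Each decision depends only on the coloured set within distance $12D$. The new set thus has range $56D\le64D$, which completes the induction.

Number the slots from the origin. The stationarity of $\{Z_j\}$ follows from that of the set and of $\{Y_t\}$. For $k\ge40D$, the layouts of the slots on $(-\infty,0]$ and $[k,\infty)$ are independent. Given the set, the law of each of these two parts of $\{Z_j\}$ depends only on its own layout, and at least $\ell$ slots lie between them. Remark 2.2 applies. $\square$

In the next three propositions, $0<\varepsilon<\kappa<1$ and an integer $L\ge1$ are fixed, and $Q$ is a large prime. Constants do not depend on $Q$. Let $F=\mathbb Z/Q\mathbb Z$ and $e(x)=\exp(2\pi\mathrm ix/Q)$. Densities are taken with respect to the uniform distribution.

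For a positive integer $\lambda$, to be chosen, write $(X-\lambda)^L=\sum_{i=0}^L\beta_iX^i$. For large $Q$, no $\beta_i$ vanishes in $F$. For an interval $I$ of integers, set
$$\mathscr V(I)=\Big\{\xi\in F^I;\ \sum_{i=0}^L\beta_i\xi_{s+i}=0\text{ whenever }[s,s+L]\subset I\Big\}.\tag{3.1}$$
Let $\ell_1$ be the least integer with $\kappa(L+\ell_1)\le\ell_1$. A *pattern* is a pair $c=(I,T)$, where the *window* $I$ is an interval of $L+\ell$ sites, $1\le\ell\le\ell_1$, and $T\subset I$ satisfies $\kappa|T|\le\ell$. Let $V_c$ be the space of those $\xi\in\mathscr V(I)$ which vanish outside $T$. Up to translation, there are finitely many patterns.

**Proposition 3.4.** *One may choose $\lambda$ so that, for all large primes $Q$, there is a distribution on $F$, with density $f\ge\varepsilon$ and entropy at most $(1-\kappa+3\varepsilon)\log Q$, whose characteristic function $b$ satisfies*
$$|b(y)|\le Q^{-(1-\kappa+\varepsilon/2)/2},\quad y\ne0,\tag{3.2}$$
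*and, for all patterns $c=(I,T)$ and all $w\in F^I$,*
$$\Big|\sum_{\xi\in V_c\setminus\{0\}}e(-\xi\cdot w)\prod_sb(\xi_s)\Big|\le Q^{-\varepsilon/4}.\tag{3.3}$$

**Proof.** Choose $q=\lceil Q^{1-\kappa+\varepsilon}\rceil$ independent uniform points $x_i\in F$. Mix their empirical distribution, with weight $1-\varepsilon$, and the uniform distribution, with weight $\varepsilon$. The entropy is at most $\log q+\varepsilon\log Q+\log2$, and
$$b(y)=(1-\varepsilon)q^{-1}\sum_ie(yx_i),\quad y\ne0.$$
By Hoeffding's inequality, (3.2) holds with probability tending to $1$.

Let $\Delta(w)$ be the real-valued sum in (3.3), and fix an integer $N>2(L+\ell_1)/\varepsilon$. Expand $\Delta(w)^{2N}$ over the $2N$-tuples of nonzero elements of $V_c$. The support of such a tuple is a set $S\subset T\times\{1,\dots,2N\}$ with $|S|\ge2N$. Expanding the $b$'s assigns an index $i$ to each element of $S$, and equality of indices defines a partition $\pi$ of $S$.

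A term has expectation zero unless the tuple belongs to the space $A_\pi\subset F^S$ of vectors whose sum over each class vanishes. In particular, no class is a singleton, so that
$$j:=\dim A_\pi=|S|-|\pi|\ge N.$$
At most $q^{|\pi|}$ assignments induce $\pi$. Therefore
$$E\Delta(w)^{2N}\le\sum_{S,\pi}q^{-j}\,|A_\pi\cap V_c^{2N}|.\tag{3.4}$$
We claim that $\lambda$ may be chosen so that, for all $c,S,\pi$ and all large $Q$,
$$\dim(A_\pi\cap V_c^{2N})\le(1-\kappa)j.\tag{3.5}$$

Work first over the rationals. Let $M$ be the $\ell\times(L+\ell)$ matrix of $L$th differences. The equations in (3.1) say that $M$ annihilates $(\lambda^{-s}\xi_s)_s$. The kernel of $M$ consists of the polynomials of degree less than $L$, so that any $\ell$ columns of $M$ are independent. Since $\kappa|T|\le\ell$, any $t$ columns indexed by $T$ have rank at least $\kappa t$. The same holds for the columns $M_x$, $x\in T\times\{1,\dots,2N\}$, of the direct sum of $2N$ copies of $M$.

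Put $\lambda=\Lambda^{2N}$ and $\nu(s,k)=2Ns+k$; the function $\nu$ is one-to-one. The linear map which sends the unit vector $\mathbf e_x$ to $\Lambda^{-\nu(x)}M_x$ annihilates $V_c^{2N}$. A basis of $A_\pi$ is formed by the vectors $\mathbf e_x-\mathbf e_{x'}$, where $x'$ maximizes $\nu$ in the class of $x$ and $x\ne x'$. Their images are proportional to
$$M_x-\Lambda^{\nu(x)-\nu(x')}M_{x'},$$
which tends to $M_x$ as $\Lambda\to\infty$. For a sufficiently large integer $\Lambda$, the images therefore have rank at least $\kappa j$ in each of the finitely many cases. Fix such a $\Lambda$. These ranks are preserved modulo all large primes, and (3.5) follows.

By (3.4) and (3.5), $E\Delta(w)^{2N}\le CQ^{-\varepsilon N}$. Hence $P(|\Delta(w)|>Q^{-\varepsilon/4})\le CQ^{-\varepsilon N/2}$. There are at most $Q^{L+\ell_1}$ points $w$, so that (3.3) also holds with probability tending to $1$. $\square$

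The next step turns the approximate uniformity expressed by (3.3) into exact uniformity, in all windows at once.

**Proposition 3.5.** *For all large primes $Q$, there is a stationary $F$-valued sequence $\{W_t\}$ such that:*

(i) $H(W_0)\le(1-\kappa+3\varepsilon)\log Q$;

(ii) *$(W_t)_{t\le0}$ and $(W_t)_{t>L}$ are independent;*

(iii) *for all $\ell\ge1$, $J=[1,L+\ell]$ and $\xi\in\mathscr V(J)\setminus\{0\}$,*
$$\big|E[e(\xi\cdot W_J)\mid W_t,\ t\notin J]\big|\le Q^{-(1-\kappa)\ell/(2\kappa)}\quad a.s.$$

**Proof.** Call a finitely supported $\xi\in F^{\mathbb Z}$ *bad* if, for some pattern $c=(I,T)$, its restriction to $I$ belongs to $V_c\setminus\{0\}$. The law of $W$ is to be defined by
$$E\,e(\xi\cdot W)=\mathbf 1\{\xi\text{ is not bad}\}\prod_sb(\xi_s).\tag{3.6}$$

*Existence.* Work on a finite interval $K$, with patterns whose windows lie in $K$. For a subspace $V\subset F^I$, let $\Pi_V$ be the operator of averaging over translations by $V^\perp$. It is a positive operator, and it retains exactly those Fourier terms whose frequency, restricted to $I$, lies in $V$. The operators $\Pi_c=\Pi_{V_c}-\Pi_{\{0\}}$ commute.

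Let $g$ be a density under which the coordinates in $I$ are i.i.d. with density $f$ and independent of the other coordinates. By (3.3) and $f\ge\varepsilon$,
$$|\Pi_cg|\le CQ^{-\varepsilon/4}g,\qquad\Pi_{V_c}g+\Pi_{\{0\}}g\le Cg.\tag{3.7}$$
By the second inequality, $|g'|\le g$ implies $|\Pi_cg'|\le Cg$.

Let $f_\emptyset$ be the product density. For sets $\mathscr C$ and $\Gamma$ of patterns, put
$$f_{\mathscr C}=\prod_{c\in\mathscr C}(1-\Pi_c)f_\emptyset,\qquad\psi(\Gamma)=f_\emptyset^{-1}\prod_{c\in\Gamma}(-\Pi_c)f_\emptyset.$$
Call two patterns adjacent if their windows meet. Each pattern is adjacent to at most $C_0$ patterns, itself included. The function $\psi$ is multiplicative over connected components.

Every $\Gamma$ contains at least $|\Gamma|/C_0$ patterns with disjoint windows. Apply their operators first, and then the others. By (3.7),
$$|\psi(\Gamma)|\le\theta^{|\Gamma|},\qquad\theta=CQ^{-\varepsilon/(4C_0)}.$$
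We show by induction on $|\mathscr C|$ that, pointwise,
$$0<\tfrac12f_{\mathscr C}\le f_{\mathscr C\cup\{c\}}\le2f_{\mathscr C}.\tag{3.8}$$
This is the induction familiar from the Lovász local lemma and from polymer models; see [13]. For $c\notin\mathscr C$, expansion of the product gives
$$f_{\mathscr C\cup\{c\}}-f_{\mathscr C}=\sum_\Gamma\psi(\Gamma)f_{\mathscr C\setminus N(\Gamma)}.$$
Here $\Gamma$ runs over the connected subsets of $\mathscr C\cup\{c\}$ containing $c$, and $N(\Gamma)$ is the set of patterns adjacent to $\Gamma$. By the induction hypothesis, $0<f_{\mathscr C\setminus N(\Gamma)}\le2^{C_0|\Gamma|}f_{\mathscr C}$. At most $C_0^{2t}$ of the sets $\Gamma$ have $t$ elements. The sum is therefore at most $f_{\mathscr C}/2$ in absolute value, for all $Q$ above a bound independent of $K$. This proves (3.8).

Thus $f_{\mathscr C}$ is a probability density. Let $\mathscr C$ consist of all patterns in $K$. On any fixed finite set, the marginal of $f_{\mathscr C}$ has the Fourier coefficients (3.6) once $K$ is large. These marginals define a stationary law.

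*Proof of* (i). No $\xi$ with a single nonzero entry is bad. Hence $W_0$ has density $f$.

*Proof of* (ii). Let $\xi^-$ and $\xi^+$ be supported in $(-\infty,0]$ and $(L,\infty)$, respectively. No equation in (3.1) involves both half-lines. So, if $\xi^-+\xi^+$ is bad, then one of the summands is bad.

Conversely, suppose that $\xi^-$ is bad on the window $I$, and let $s\le0$ be its last nonzero site in $I$. Then $[s,s+L]\not\subset I$, since $\beta_0\xi^-_s\ne0$. Hence $I$ misses $(L,\infty)$, and $\xi^-+\xi^+$ is bad. The case of $\xi^+$ is symmetric. Thus (3.6) factorizes.

*Proof of* (iii). Suppose first that $\ell\ge\ell_1$. The restriction of $\xi$ to $I=[1,L+\ell_1]$ is nonzero, and $(I,I)$ is a pattern. Every extension of $\xi$ is then bad, so that the conditional expectation is zero. The same is true if $\ell<\ell_1$ and $\xi$ has at most $\ell/\kappa$ nonzero entries.

In the remaining case, by (3.2), it suffices to obtain the bound $C\prod_s|b(\xi_s)|$. Let $\mathscr C$ consist of all patterns in a large interval $K$. Let $\mathscr C_1$ consist of those whose windows meet $J$, and let $\mathscr C_2=N(\mathscr C_1)$. Both sets have bounded size. Denote marginals on $K\setminus J$ by a circle.

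Multiplying $f_{\mathscr C}$ by $e(\xi\cdot w_J)$ and averaging over $w_J$, one obtains
$$\prod_sb(\xi_s)\cdot\prod_{c\in\mathscr C_1}(1-\Pi_c^\xi)f^\circ_{\mathscr C\setminus\mathscr C_1},\tag{3.9}$$
where $\Pi_c^\xi$ retains the frequencies $\xi'$ for which $(\xi,\xi')$, restricted to $I$, lies in $V_c\setminus\{0\}$. This is a difference of two operators. Each of them is zero, or else retains one coset in $F^{I\setminus J}$ of $V_{(I,T\setminus J)}$ or of $\{0\}$. The operator retaining a coset of $V$ is an average of translates, with factors of modulus one. It thus maps any $g'$ to a function bounded in modulus by $\Pi_V|g'|$.

By (3.8), $f^\circ_{\mathscr C\setminus\mathscr C_1}\le Cf^\circ_{\mathscr C\setminus\mathscr C_2}$. The latter density has product form on each $I\setminus J$ concerned, so that (3.7) applies to it. Hence (3.9) is bounded in modulus by
$$C\prod_s|b(\xi_s)|\,f^\circ_{\mathscr C\setminus\mathscr C_2}\le C'\prod_s|b(\xi_s)|\,f^\circ_{\mathscr C}.$$
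This gives the required bound conditionally on any finite set of sites outside $J$. Martingale convergence completes the proof. $\square$

Let $\{z_t\}$ be i.i.d., uniform on a finite set and independent of $W$, and let $G$ be an $F$-valued function. Define $\{U_t\}$, in both directions of time, by
$$\sum_{i=0}^L\beta_iU_{t-i}=W_t+G(z_{t-L},\dots,z_t)=:W'_t,\tag{3.10}$$
with $(U_{1-L},\dots,U_0)$ uniform and independent of $(W,z)$. Given $(W,z)$, each step permutes $F^L$. Hence every state $(U_{t-L+1},\dots,U_t)$ is uniform and independent of $(W,z)$, and $Y_t=(U_t,z_t)$ is stationary.

**Proposition 3.6.** *For every $G$ and every $\ell\ge1$, $\rho_Y(\ell+1)\le Q^{-(1-\kappa)\ell/(2\kappa)}$.*

**Proof.** Set $S=(U_{1-L},\dots,U_0)$, $S'=(U_{\ell+1},\dots,U_{\ell+L})$ and $J=[1,L+\ell]$. The past $(Y_t)_{t\le0}$ is a function of $S$ and $A=((W_t)_{t\le0},(z_t)_{t\le0})$. The future $(Y_t)_{t>\ell}$ is a function of $S'$ and $A'=((W_t)_{t>L+\ell},(z_t)_{t>\ell})$. By (3.10), for $y\in F^L$,
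$$y\cdot S'=y^*\cdot S+\xi\cdot W'_J,$$
where $y\mapsto y^*$ is a linear bijection. This is an identity in the $U$'s. Comparing the coefficients of $U_1,\dots,U_\ell$ shows that $\xi\in\mathscr V(J)$. Also, $\xi\ne0$ if $y\ne0$.

Expand square integrable functions of the past and of the future as $g=\sum_yg_y(A)e(y\cdot S)$ and $g'=\sum_yg'_y(A')e(y\cdot S')$. Averaging over $S$ gives
$$Egg'=\sum_yE[g_{-y^*}(A)\,g'_y(A')\,e(\xi\cdot W'_J)].$$
By Proposition 3.5(ii), the term $y=0$ equals $Eg\,Eg'$. In the other terms, condition on $z$ and on $W$ outside $J$, and use Proposition 3.5(iii). The result follows from $\sum_y\|g_{-y^*}\|_2\|g'_y\|_2\le\|g\|_2\|g'\|_2$. $\square$

For fixed $m$, an example on a fixed alphabet is needed. Let $g\ge16$ and $N\ge1$ be integers, and now set $L=Ng$ and $w_j=L+jg$, $1\le j\le N$. Let $\omega$ generate the multiplicative group of $\mathbb F_4$, let $\mathrm{Tr}$ be the trace from $\mathbb F_4$ to $\mathbb F_2$, and let $\langle j,i\rangle$ be the number of binary places in which both $j$ and $i$ have a one.

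The letter $Y_t=(\sigma_t,z_t,x_t^-,x_t^+,y_t^-,y_t^+,v_t^-,v_t^+)$ consists of ten bits: $y_t^\pm\in\mathbb F_4$, and the other entries are in $\mathbb F_2$. Start with independent entries, all uniform except that $P(\sigma_t=1)=1/(8L)$. Call $t$ a *marker* if $\sigma_t=1$. The *check* $(t,j)$ is present if $t$ is the only marker in $[t-w_j,t+w_j]$. In that case, with $w=w_j$, redefine $v^+_{t+w}$ so that
$$v^-_{t-w}+v^+_{t+w}+\sum_{i=1}^w\mathrm{Tr}[\omega^{\langle j,i\rangle}(y^-_{t-i}+y^+_{t+i})]+\sum_{i=1}^{w-1}x^-_{t-w+i}x^+_{t+i}=G(j,z_{t-L},\dots,z_{t-1}),\tag{3.11}$$
where $G$ is an $\mathbb F_2$-valued function. Checks of different markers share no $x$, $y$ or $v$ variable. The sequence $\{Y_t\}$ is well defined and stationary.

**Proposition 3.7.** (i) *For every $G$ and every even $\ell\ge2$, $\rho_Y(\ell+1)\le2^{-g\ell/32}$. If also $\ell\ge8N$, then $\rho_Y(\ell+1)=0$.*

(ii) *Let $G$ be uniformly random and let $(n+2L+1)2^{-L}\le\frac12$. There is an event of probability at least $1/(32g)$ on which a present check ends at $0$, and conditionally on which $v_0^+$ is a fair bit, independent of $Y_{-n},\dots,Y_{-1}$ and the other nine bits of $Y_0$.*

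**Proof.** (i) Call $(-\infty,0]$ the past, $[1,\ell]$ the gap and $(\ell,\infty)$ the future. Given $(\sigma,z)$, the other variables are uniform on the solutions of (3.11). Each check has a bit of its own at each end. Hence the conditional law of the past involves only the checks contained in the past, and likewise for the future, so that Remark 2.2 applies.

For independent pairs of $\sigma$-fields, the maximal correlation of the joins is the supremum of the individual ones [6]. It thus suffices to consider the checks of one marker $t$. By reflection, assume $t\le\ell/2$.

Let $\chi_j=\pm1$ according as (3.11) holds or fails. The joint density is $\prod_j(1+\chi_j)$. The factors contained in the past form the marginal density of the past, and they determine only bits which occur in no other check. The future is uniform. Therefore the maximal correlation is at most $\sum_{S\ne\emptyset}\|K_S\|$, where $S$ runs over sets of the remaining checks, $K_S$ is the average of $\prod_{j\in S}\chi_j$ over the gap, and the norm is that of a kernel between past and future under the uniform distributions.

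If a check in $S$ ends in the gap, then $K_S=0$. Otherwise $S\subset[j_1,j_1+p]$, where $j_1$ is the first index with $t+w_{j_1}>\ell$, and $j_1+p=\max S$. Averaging over the $y^+$'s shows that $K_S=0$ unless
$$\sum_{j\in S}\omega^{\langle j,i\rangle}=0\quad\text{for }\ell/2<t+i\le\ell.\tag{3.12}$$
These $i$'s include a dyadic interval of length $2^b>\ell/8$. On that interval, $(\omega^{\langle j,i\rangle})_i$ is a nonzero multiple of row $j\bmod2^b$ of the nonsingular matrix $\left(\begin{smallmatrix}1&1\\1&\omega\end{smallmatrix}\right)^{\otimes b}$. Thus (3.12) forces $p>\ell/8$. As $p<N$, all $K_S$ vanish when $\ell\ge8N$.

Let $p>\ell/8$ and $w=w_{j_1+p}$, and fix the variables in the gap. Up to signs depending on one side only, $\prod_{j\in S}\chi_j$ is $-1$ raised to a bilinear form in the past $x^-$'s and the future $x^+$'s. Consider the rows $s$ with $t-pg\le s\le\min(t-1,0)$, and the corresponding columns $s+w$. Since $w$ is the largest lag which occurs, this submatrix is triangular with unit diagonal. Its size is at least $pg-\ell/2\ge p(g-4)$.

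By orthogonality of characters (Lindsey's lemma; see [4]), $\|K_S\|\le2^{-p(g-4)/2}$. There are at most $2^p$ sets $S$ for each $p$, and
$$\sum_{p>\ell/8}2^{p-p(g-4)/2}\le2^{-g\ell/32}.$$

(ii) The $N$ events that $(-w_j,j)$ is present are disjoint, and each has probability at least $1/(16L)$. Two $z$-words of length $L$ at different positions agree with probability $2^{-L}$. Require, in addition, that the word preceding the marker $-w_j$ differ from those preceding all other sites in $[-n-2L,0]$. This has conditional probability at least $\frac12$. The value of $G$ which enters $v_0^+$ then enters none of the other bits listed. $\square$

## 4. Main results and concluding remarks

The preliminary results may now be combined.

**Theorem 4.1.** *Suppose that $k^{-1}\log(1/a(k))\to\gamma\in[0,\infty)$. Let $m_n=\lceil\mu\log n\rceil$, where $0<\mu<1/(2\log d+4\gamma)$. Then*
$$\lim_{n\to\infty}K_n(a,m_n)=\frac{(\log d)^2}{\log d+2\gamma},$$
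*and the estimate $\hat p_n$ attains this limit. If $d=2$, then also*
$$\liminf_{n\to\infty}R_n(a,m_n)\ge\frac{\log2}{4(\log2+2\gamma)}.$$

**Proof.** For the upper bound, use Proposition 3.2. If $\gamma=0$, it suffices that $h_u\le\log d$. Otherwise, let $0<\gamma'<\gamma$, and apply Proposition 3.1 with $k=m_n$ and $v=\lfloor2\gamma'k/\log d\rfloor$. Then $k+v\le u$ for large $n$, $d^{v/2}a(k)\to0$, and $k/(k+v)\to\log d/(\log d+2\gamma')$. Let $\gamma'\uparrow\gamma$.

For the lower bound, fix $0<\kappa<\log d/(\log d+2\gamma)$. Choose $0<\varepsilon<\kappa/10$ so small that
$$\gamma_1:=(1-2\varepsilon)^2\,\frac{1-\kappa}{2\kappa}\log d>\gamma.$$
Put $\eta=\varepsilon^2\mu/100$ and $B=\lceil\eta\log n\rceil$, and let $D$ be the power of $2$ in $[B/\varepsilon,2B/\varepsilon)$. Fix $L$ with $\varepsilon\eta L\log d\ge4$. Let $Q$ be the largest prime not exceeding $d^{(1-\varepsilon)B}$, and let $z_t$ take $\lfloor d^{\varepsilon B}\rfloor$ values. For large $n$,
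$$40D\le\varepsilon m_n,\qquad\log Q\ge(1-2\varepsilon)B\log d.$$

Identify the letters $(U_t,z_t)$ of (3.10) with distinct words of $B$ symbols, and apply Proposition 3.3. For $k\ge m_n$, one may take $\ell\ge(1-2\varepsilon)k/B$ there. By Proposition 3.6,
$$\rho_Z(k)\le e^{-\gamma_1k}\le a(k),\quad k\ge m_n,$$
for large $n$. Thus the law $P_G$ of $\{Z_j\}$ belongs to $\mathscr P(a,m_n)$ for every $G$.

The layout of the slots in $[1,n]$ has entropy $O(nD^{-1}\log D)=o(n)$, and at most $n/B+2$ slots meet this interval. Under $P_G$, any $t$ successive letters are determined by one state, $t$ of the $W$'s and $t+L$ of the $z$'s. By Proposition 3.5(i), uniformly in $G$,
$$h_n(P_G)\le n^{-1}H(Z_1,\dots,Z_n)\le(1-\kappa+4\varepsilon)\log d+o(1).\tag{4.1}$$

Now let $G$ be uniformly random, and let $\bar P$ be the resulting stationary mixture. Two $z$-words of length $L+1$ at different positions agree with probability at most $n^{-3}$. Hence, with probability $1-o(1)$, the arguments of $G$ belonging to the slots in $[1,2n]$ are all distinct. Given the layout and such a $z$, the corresponding $U_t$'s are i.i.d. uniform, by (3.10). There are at least $(1-\varepsilon)(2n-9D)/B$ of them. Under $\bar P$, therefore,
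$$H(Z_1,\dots,Z_{2n})\ge2n(1-3\varepsilon)\log d-o(n).$$
The left hand side is at most $n\log d+nh_n(\bar P)$, so that
$$h_n(\bar P)\ge(1-6\varepsilon)\log d-o(1).\tag{4.2}$$

The risk of any $\hat p$, averaged over $G$, is at least
$$h_n(\bar P)-\max_Gh_n(P_G)\ge(\kappa-10\varepsilon)\log d-o(1).$$
Let $\varepsilon\downarrow0$, and then let $\kappa$ increase to $\log d/(\log d+2\gamma)$.

Finally, let $d=2$. A Bernoulli r.v. with entropy $h$ has variance between $\frac14-\frac12(\log2-h)$ and $h/(4\log2)$. Apply these bounds, together with (4.1) and (4.2), to the average over $G$ of
$$E(\hat r-r_n)^2=E[\phi(Z_{n+1})-\hat r]^2-Er_n(1-r_n).$$
The last assertion follows. $\square$

**Theorem 4.2.** *There are absolute constants $c>0$ and $n_0$, and a constant $C$ depending only on $d$, such that, for every nonincreasing $a$, every $m\ge1600$ and every $n\ge n_0$,*
$$c\,\delta_n\le R_n(a,m)\le\tfrac12K_n(a,m)\le C\delta_n.$$
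*In particular, for fixed $m\ge1600$, these risks tend to zero if and only if $\gamma=\infty$.*

**Proof.** For $k\ge m$, put $s=\min\{\log n,\log(1/a(k))\}$. If $k\le s/(8\log d)$, then Proposition 3.1 applies with $v=\lfloor s/(4\log d)\rfloor$ and gives $h_u-h_\infty\le Ck/s$. Otherwise the same bound follows from $h_u\le\log d$. Since $\delta_n\ge1/\log n$, Proposition 3.2 yields the upper bound.

For the lower bound, use Proposition 3.7 with $g=\lceil10^5/\delta_n\rceil$ and $N=\lceil4g^{-1}\log_2n\rceil$. Then $4\log_2n\le L\le C\log n$, with an absolute constant $C$. Denote by $0$ and $1$ two symbols at which $\phi$ takes these values. Write the letter with bits $b_1,\dots,b_{10}$, where $b_{10}=v^+$, as
$$1\,1\,0\,b_1\,0\,b_2\,0\cdots b_{10}\,0.$$
Apply Proposition 3.3 with $B=23$, $D=32$ and the filling symbol $0$. For $k\ge1600$, one may take an even $\ell\ge k/200$. Hence $\rho_Z(k)\le e^{-2k/\delta_n}$, and $\rho_Z(k)=0$ for $k\ge1600N$.

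Let $k\ge m$. If $k\le\frac12\delta_n\log n$, then $a(k)\ge e^{-2k/\delta_n}$ by (2.1). If $k>\frac12\delta_n\log n$, then $k\ge1600N$. The law of $\{Z_j\}$ thus belongs to $\mathscr P(a,m)$ for every $G$.

With probability at least $1/128$, the site $n+1$ carries a bit $b_{10}$. Intersect this event with that of Proposition 3.7(ii), applied at the corresponding letter. The slots can be recognized from the word $11$, and for $n\ge n_0$ the other bits of the check all lie in the sample. On the intersection, therefore, $p_n$ is the point mass at $Z_{n+1}$. For random $G$, however, $Z_{n+1}$ is there a fair bit independent of the sample. The average quadratic risk is at least $\frac14\cdot\frac1{128}\cdot\frac1{32g}\ge c\delta_n$.

Finally, $\delta_n\to0$ if and only if $\inf_{k\ge m}k/\log(1/a(k))=0$, that is, $\gamma=\infty$. $\square$

For example, for fixed $m$, the risk is of order $1/\log\log n$ if $a(k)=k^{-k}$, and of order $(\log n)^{-(b-1)/b}$ if $a(k)=\exp(-k^b)$, $b>1$.

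The criterion extends to real-valued sequences and unbounded $\phi$, under moment and Lipschitz assumptions of the kind made in [12].

**Corollary 4.3.** *Let $\phi$ be a Borel function on $[0,1]$ with $\phi(0)=0$ and $\phi(1)=1$, and fix $s>1$, $M\ge1$ and $m\ge1600$. Consider the stationary $[0,1]$-valued sequences such that $\alpha(k)\le a(k)$ for $k\ge m$, $E|\phi(Z_0)|^s\le M$, and the regression $r(x)=E[\phi(Z_1)\mid(Z_0,Z_{-1},\dots)=x]$ satisfies*
$$|r(x)-r(x')|\le M\sup_i|x_i-x'_i|$$
*for $x,x'$ in a set of probability one. There are estimates based on $Z_1,\dots,Z_n$ with $E|\hat r_n-r(Z_n,Z_{n-1},\dots)|\to0$, uniformly over this class, if and only if $\gamma=\infty$.*

**Proof.** Binary sequences satisfy the moment and Lipschitz assumptions, so that necessity follows from Theorem 4.2 and Remark 2.1.

For sufficiency, let $\phi'$ be $\phi$ rounded to a multiple of $\varepsilon$ where $|\phi|\le1/\varepsilon$, and zero elsewhere. The sequence $(\lfloor Z_j/\varepsilon\rfloor,\phi'(Z_j))$ is finite-valued and obeys the same mixing bound. The regression of $\phi'(Z_{n+1})$ on the past of this sequence differs from $r$, in mean, by at most $(M+1)\varepsilon+M\varepsilon^{s-1}$. If $\gamma=\infty$, this regression can be estimated uniformly consistently. Let $\varepsilon\downarrow0$ sufficiently slowly. $\square$

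**Remark 4.1.** The hypotheses of Theorem 4.1 in [12] force $\gamma=\infty$ for the mixing coefficients of the sequence. Indeed, the conditions on the norming factor and the bandwidth there make the block length $k$ of smaller order than $\sqrt n$. Thus $\nu=\lfloor n/(2k)\rfloor$ satisfies $\nu/k\to\infty$, while assumption (A3) of that paper gives $\alpha(k)\le(C/\nu)^{\nu+1}$. In [12], this restriction arises from the method of proof. For regression on the whole past, the condition $\gamma=\infty$ is necessary and sufficient for uniform consistency.

**Remark 4.2.** The quantity $\tau$ in the proof of Proposition 3.1 is at most the $\phi$-mixing coefficient at lag $k$. If that coefficient is bounded by any $a(k)\to0$ for $k\ge\mu\log n$, it follows that the limiting risk is at most $2\mu(\log d)^2$, which vanishes with $\mu$. The limit in Theorem 4.1 does not depend on $\mu$. It is therefore due to the kind of mixing, and not merely to the absence of a restriction at short lags.

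**Remark 4.3.** By a diagonal argument, the limit in Theorem 4.1 also holds for some sequence $m_n=o(\log n)$. For fixed $m\ge1600$ and $\gamma<\infty$, the results above give
$$0<\liminf_nK_n(a,m)\le\limsup_nK_n(a,m)\le\frac{(\log d)^2}{\log d+2\gamma}.$$
It is not proved here that the last bound is approached when $n\to\infty$ first and $m\to\infty$ afterwards. For $\gamma>0$, the exact limit of the quadratic risk is also left open.
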